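# The CVaR-based Pickands Estimator over All Portfolios: Sharp Thresholds and Limit Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pickands-type estimators of the extreme value index are location and scale invariant, and they are consistent for every intermediate sequence $m$. We determine when consistency survives if they are applied to a portfolio of $d$ elliptically distributed losses that is chosen from the same $n$ observations. The dimension may grow at any rate. The answer depends on an explicit entropy $H$, which is asymptotic to $\frac{d-1}{2}\log\log(n/m)$ for normal losses. The quantile-based estimator is consistent uniformly over portfolios if and only if $H/m\to0$. For light tails the same holds for the Conditional Value-at-Risk (CVaR) based estimator, and we find its maximal error with the exact constant. For heavy tails we find its threshold, which changes at index $1/2$. When the index is nonpositive and $H/m\to c$, the set of all empirical portfolio tails converges to a Poisson relative entropy ball of radius $c$. This identifies the estimates that portfolio selection can produce.

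## 1 Introduction

Let $F$ be a distribution function and put $U(x)=F^{-1}(1-1/x)$. Then $F$ lies in the domain of attraction of the extreme value law with index $\gamma\in\mathbb R$, written $F\in\mathscr D(G_\gamma)$, exactly when some positive function $a$ satisfies
$$\lim_{x\to\infty}\frac{U(x/t)-U(x)}{a(x)}=h_\gamma(t):=\frac{t^{-\gamma}-1}{\gamma},\qquad t>0, \tag{1.1}$$
where $h_0(t)=-\log t$. The convergence is locally uniform (de Haan and Ferreira, 2006).

Pickands (1975) estimated $\gamma$ from a ratio of two spacings, and Yun (2002) let the ranks depend on two parameters. Chen (2021) replaced the order statistics by their running means, which are empirical CVaRs. Li and Polak (2024a) derived the normal limit of that estimator for $\gamma<1/2$ and found a large reduction in variance. Li and Polak (2024b) studied smoothed versions.

These results concern a single loss variable. CVaR, however, is widely used to select portfolios (Rockafellar and Uryasev, 2002), so the variable whose tail is examined has often been chosen from the data. Let $Z_1,\dots,Z_n\in\mathbb R^d$ be independent loss vectors. For a portfolio $w\neq0$, let $X_1(w)\ge\dots\ge X_n(w)$ be the ordered values of $w\cdot Z_i$, and let $Y_k(w)=k^{-1}\sum_{i\le k}X_i(w)$. Fix $u,v>0$ with $u,v\ne1$, and define
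$$\Psi(y)=\frac1{\log v}\log\frac{y(1)-y(u)}{y(v)-y(uv)} .$$
Yun's estimator and the CVaR-based estimator are
$$\hat\gamma^Y(w)=\Psi\big(s\mapsto X_{[ms]}(w)\big),\qquad \hat\gamma(w)=\Psi\big(s\mapsto Y_{[ms]}(w)\big).$$
Consistency under every rule for selecting $w$ amounts to consistency uniformly in $w$. We ask how large $m$ must be for this, and what can happen when it is smaller.

Uniform results for extreme value estimators are available for continuous processes (Einmahl and Lin, 2006) and for the coordinates of a long vector (Chen and Zhou, 2024). For linear combinations, the ratio inequalities of Alexander (1987) and Giné and Koltchinskii (2006) control tail counts when $m\gg d\log(n/m)$. Their capacity function improves this in fixed dimension. They do not give the threshold in growing dimension, or the limit sets.

The central part of high-dimensional projections was studied by Diaconis and Freedman (1984), Bickel et al. (2018) and Montanari and Zhou (2022). The closest result about tails is that of Montanari et al. (2024) on the negative perceptron. For normal data with $n$ proportional to $d$, they determine when some direction has no observation above a large level $z$. The transition occurs when the expected number of exceedances is about $d\log z$. This agrees with one boundary point of our limit set, the empty tail. We obtain the whole set, for every elliptical law with $\gamma\le0$ and every growth rate of $d$. Sets of the same form appear in the univariate functional laws of Deheuvels and Mason (1990).

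Section 2 states the conditions. Section 3 gives the limit sets of the tail and CVaR processes, and Section 4 applies them to the estimators. Section 5 contains examples and Section 6 concludes. Proofs are in Appendix A.

## 2 The Model and Tail Conditions

### 2.1 First-order Condition

**Condition 2.1.** The $Z_i$ are independent copies of $\mu+\Sigma^{1/2}Z$, where $\Sigma$ is positive definite and $Z$ is spherically symmetric in $\mathbb R^d$, $d=d(n)\ge2$. The one-dimensional marginal $F$ of $Z$ does not depend on $n$ and belongs to $\mathscr D(G_\gamma)$. Moreover, $m\to\infty$ and $p:=m/n\to0$.

This condition is assumed throughout. By invariance of the estimators, we take $\mu=0$ and $\Sigma=I$, and let $w$ range over the unit sphere $\mathbb S$. Write
$$a=a(n/m),\qquad b=U(n/m),\qquad z(t)=U\big(n/(mt)\big),$$
and define
$$\kappa=2+\frac ba,\qquad H=\frac{d-1}{2}\log\kappa. \tag{2.1}$$
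We have $\kappa\to\infty$ if $\gamma\le0$ and $\kappa\to2+1/\gamma$ if $\gamma>0$ (de Haan and Ferreira, 2006, Lemma 1.2.9).

To see why $H$ appears, average two unit portfolios at a small angle $\theta$. This lowers the quantile $b$ by about $b\theta^2/8$, which is comparable to the tail scale $a$ when $\theta$ is of order $\kappa^{-1/2}$. The sphere holds roughly $e^H$ portfolios at that separation.

### 2.2 Light-tail Condition

CVaR involves the largest observations, so for $\gamma=0$ we need one more assumption.

**Condition 2.2.** We have $\gamma\le0$ and, with $X\sim F$, for every $\lambda\in(0,1)$,
$$\limsup_{x\to\infty}E\big[e^{\lambda(X-U(x))/a(x)}\,\big|\,X>U(x)\big]<\infty .$$

This is automatic for $\gamma<0$. It holds for the normal law and for laws whose hazard rate tends to a positive constant. No second-order condition is used.

## 3 The Tail and CVaR Processes of All Portfolios

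Let $N(w,t)=\#\{i:w\cdot Z_i>z(t)\}$ and $N(w,0)=0$. Since $F$ is continuous away from zero, $EN(w,t)=mt$ for large $n$. For measurable $r\ge0$ on $(0,\infty)$, put
$$\ell(x)=x\log x-x+1,\qquad I(r)=\int_0^\infty\ell(r(t))\,dt,\qquad \Lambda_r(t)=\int_0^tr,$$
and let $\mathcal K_c=\{\Lambda_r:I(r)\le c\}$. In particular, $\mathcal K_0$ contains only the identity. Convergence of random sets means that their Hausdorff distance from the limit tends to zero in probability.

**Theorem 3.1.** *Fix $T>0$ and use the supremum norm on $[0,T]$.*

*(a) Suppose $H/m\to c\in[0,\infty)$, with $c=0$ if $\gamma>0$. Then $\{N(w,\cdot)/m:w\in\mathbb S\}$ converges to $\mathcal K_c$.*

*(b) If $\gamma\le0$ and $\liminf H/m\ge c>0$, then $\sup_{\Lambda\in\mathcal K_c}\inf_w\|N(w,\cdot)/m-\Lambda\|\to0$ in probability.*

Neither exact symmetry nor unrestricted portfolios are essential.

**Corollary 3.1.** *Let $\gamma\le0$ and $d=o(m)$. Theorem 3.1(a) remains true under either or both of the following changes.*

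*(a) The portfolios range over a nonempty set $W_n\subset\mathbb S$, and $H$ is replaced by the logarithm of the covering number of $W_n$ at radius $\kappa^{-1/2}$.*

*(b) The law of $Z_i$ has a density between $1/C$ and $C$ with respect to the spherical law, for a fixed $C$, and $N(w,t)$ counts exceedances of the $(1-pt)$-quantile of $w\cdot Z_i$.*

The CVaR curve belonging to an intensity $r$ is
$$y_r(s)=\min_x\Big\{x+\frac{\Pi_r(x)}s\Big\},\qquad \Pi_r(x)=\int_0^\infty(h_\gamma(t)-x)_+\,r(t)\,dt .$$
We write $y_1$ and $\Pi_1$ when $r\equiv1$.

**Theorem 3.2.** *Suppose Condition 2.2 holds and $H/m\to c\in[0,\infty)$. Then, in the supremum norm on any compact subset of $(0,\infty)$,*
$$\Big\{s\mapsto\frac{Y_{[ms]}(w)-b}{a}:w\in\mathbb S\Big\}\quad\text{converges to}\quad\{y_r:I(r)\le c\}.$$

## 4 Uniform Behavior of the Pickands Estimators

The error of an estimator is taken to be infinite where the estimator is undefined.

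**Theorem 4.1 (Uniform consistency).**

*(a) For every $\gamma\in\mathbb R$, $\sup_w|\hat\gamma^Y(w)-\gamma|\to0$ in probability if and only if $H/m\to0$.*

*(b) Under Condition 2.2, $\sup_w|\hat\gamma(w)-\gamma|\to0$ in probability if and only if $H/m\to0$. Necessity requires only $\gamma\le0$.*

*(c) For $0<\gamma<1$, $\sup_w|\hat\gamma(w)-\gamma|\to0$ in probability if and only if*
$$\frac d{m^2}\sum_{j=1}^m\Big(\frac{U(n/j)}{U(n/m)}\Big)^2\to0. \tag{4.1}$$

For light tails we can also find the size of the largest error. Let $V(x)=x^{-1}\int_0^xU(1/t)\,dt$ be the population CVaR. The population value of the estimator is $\gamma_n=\Psi(s\mapsto V([ms]/n))$, and $\gamma_n\to\gamma$. Put
$$f_s(t)=\frac{(h_\gamma(t)-h_\gamma(s))_+}{s},\qquad g=-\frac{h_\gamma(u)}{1-\gamma},\qquad \varphi=\frac{f_1-f_u-v^\gamma f_v+v^\gamma f_{uv}}{g\log v},$$
and $\sigma^2=\int_0^\infty\varphi^2$. The Gaussian CVaR process of Li and Polak (2024a) is the Wiener integral of $f_s$, so $\sigma^2$ is the asymptotic variance for one fixed portfolio.

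**Theorem 4.2 (Exact maximal error).** *Suppose Condition 2.2 holds and $H/m\to0$. Then, for either sign,*
$$\sqrt{\frac m{2H}}\ \sup_{w\in\mathbb S}\ \pm\big(\hat\gamma(w)-\gamma_n\big)\xrightarrow{P}\sigma .$$

Thus a confidence band valid for all portfolios needs a half-width of $\sqrt{(d-1)\log\kappa}$ standard errors, up to a factor $1+o(1)$. One may replace $\gamma_n$ by $\gamma$ when their difference is $o(\sqrt{H/m})$.

For the next result, let $s_1<\dots<s_k$ be the distinct members of $\{1,u,v,uv\}$, and set $s_0=t_0=0$.

**Theorem 4.3 (Attainable estimates).** *Let $\gamma\le0$.*

*(a) If $H/m\to c\in(0,\infty)$, then $\{\hat\gamma^Y(w):w\in\mathbb S\}$ converges to the set of values $\Psi(y)$ with $y(s_j)=h_\gamma(t_j)$, where $0<t_1<\dots<t_k$ and*
$$\sum_{j=1}^k(t_j-t_{j-1})\,\ell\Big(\frac{s_j-s_{j-1}}{t_j-t_{j-1}}\Big)\le c. \tag{4.2}$$

*(b) If Condition 2.2 also holds, then $\{\hat\gamma(w):w\in\mathbb S\}$ converges to $\{\Psi(y_r):I(r)\le c\}$.*

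*(c) If $H/m\to\infty$, then $\inf_w|\hat\gamma^Y(w)-x|\to0$ in probability for every real $x$.*

## 5 Examples

For normal and Laplace losses, $\kappa$ is of order $\log(n/m)$. For the uniform law on an ellipsoid of fixed dimension, $\gamma=-2/(d+1)$ and $H\sim\frac{d-1}{d+1}\log(n/m)$. Theorem 4.1 gives the following necessary and sufficient conditions for uniform consistency.

| Losses | Yun's estimator | CVaR-based estimator |
|---|---|---|
| Uniform, fixed $d$ | $\log(n/m)=o(m)$ | the same |
| Normal or Laplace | $d\log\log(n/m)=o(m)$ | the same |
| Student, $\nu>2$ | $d=o(m)$ | the same |
| Student, $\nu=2$ | $d=o(m)$ | $d\log m=o(m)$ |
| Student, $1<\nu<2$ | $d=o(m)$ | $d=o(m^{2-2/\nu})$ |

For normal losses, any fixed number of tail observations per asset is therefore too few. If $m/d$ stays bounded, every real number is asymptotically the Pickands estimate of some portfolio.

The range of the CVaR itself has a closed form when $\gamma=0$. In the setting of Theorem 3.2, the smallest and largest values of $(Y_m(w)-b)/a$ converge to
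$$\beta+\log\beta,\qquad\text{where }\beta\text{ runs over the two roots of }(1-\beta)^2=c\beta .$$
Indeed, the inequality $rf\le\ell(r)+e^f-1$ gives $\lambda\Pi_r(x)\le c+e^{-x}\lambda/(1-\lambda)$ for all $\lambda<1$. Optimizing over $\lambda$ gives $|\Pi_r(x)^{1/2}-e^{-x/2}|\le\sqrt c$. Substitution in the definition of $y_r(1)$ yields the two bounds. They are attained by $r(t)=\min(1,\beta t)^{1/\beta-1}$.

## 6 Conclusion

Consistency for every intermediate sequence does not survive portfolio selection. The number of tail observations must be of larger order than $H$, and for heavy tails CVaR averaging raises this requirement only when $\gamma\ge1/2$. For light tails, both the maximal error and the set of attainable estimates are determined exactly.

Two cases are not settled here. One is the limit set when $\gamma>0$ and $d$ is proportional to $m$. The other is the exact threshold for the CVaR-based estimator when $\gamma=0$ and Condition 2.2 fails.

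## Appendix A. Proofs

Constants $C$ may change from line to line but do not depend on $n$, $d$, $w$ or $\delta$. All statements are for large $n$, and distances on $\mathbb S$ are angles.

For $\theta\le1$, volume comparison gives a $\theta$-net of $\mathbb S$ with at most $(C/\theta)^{d-1}$ points, and a $\theta$-separated set with at least $(C\theta)^{-(d-1)}$ points. For $\theta=\delta\kappa^{-1/2}$, the net has logarithmic size at most
$$H+d\log(C/\delta). \tag{A.1}$$
For $w_0\in\mathbb S$, define the symmetric convex set
$$B(w_0,\theta)=\{x:\ |x\cdot w_0|\le\theta^2,\ |x-(x\cdot w_0)w_0|\le\theta\}.$$
Every unit vector within angle $\theta$ of $w_0$ lies in $w_0+B(w_0,\theta)$.

**Lemma A.1.** *Fix $T>1$. There are $\delta_0,\lambda_0>0$ such that (a) and (b) hold whenever $\delta\le\delta_0$, $\theta=\delta\kappa^{-1/2}$ and $\omega\in w_0+2B(w_0,\theta)$.*

*(a) For $z\ge z(T)$, the probability that exactly one of $\omega\cdot Z$ and $w_0\cdot Z$ exceeds $z$ is at most $C\delta p$.*

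*(b) Assume Condition 2.2. Let $t\in[1/T,T]$, and let $\psi(x)$ be $1\{x>z(t)\}$ or $(x-z(t))_+/a$. Then $D=|\psi(\omega\cdot Z)-\psi(w_0\cdot Z)|$ satisfies $E[(D+D^2)e^{\lambda_0D}]\le C\delta^{1/4}p$.*

*(c) Let $\gamma\le0$ and $\theta_n\kappa^{1/2}\to\infty$. Then $P(w\cdot Z>z(T),\,w'\cdot Z>z(T))=o(p)$, uniformly over unit vectors at angle at least $\theta_n$.*

*Proof.* (a) We have $|\omega|=1+O(\theta^2)$, and the angle between $\omega$ and $w_0$ is $O(\theta)$. Project $Z$ onto a plane containing both vectors. The projection has a radius $\varrho$ and an independent uniform angle.

Given $\varrho$, the two events are arcs whose centers differ by $O(\theta)$. Their half-lengths also differ by $O(\theta)$, because $\arccos(xy)\le\arccos x+\arccos y$ on $[0,1]^2$. The probability is therefore at most $C\theta\,P(\varrho>z(T)(1-C\theta^2))$.

Cover the circle by a $\delta_0\kappa^{-1/2}$-net. If $\varrho>z(T)(1-C\theta^2)$, the projection on some direction of this net exceeds $z(T)(1-C\delta_0^2/\kappa)$. Since $z(T)\le C\kappa a$, (1.1) shows that for small enough $\delta_0$,
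$$z(T)(1-C\delta_0^2/\kappa)\ge z(2T). \tag{A.2}$$
A union bound now gives $C\theta\kappa^{1/2}p=C\delta p$.

(b) For the indicator, use (a). For the other function, (A.2) gives $(z(t)+ax)/|\omega|\ge z(2T)+ax/2$ when $x\ge0$. By Condition 2.2, each of $\psi(\omega\cdot Z)$ and $\psi(w_0\cdot Z)$ then exceeds $x$ with probability at most $Cpe^{-x/C}$. Hence $E[D(1+D)^2e^{2\lambda_0D}]\le Cp$ for small $\lambda_0$. Using (a) as well,
$$ED\le Cp\int_0^\infty\min(\delta,e^{-x/C})\,dx\le C\delta^{1/2}p .$$
The Cauchy–Schwarz inequality gives the claim.

(c) The event is empty if $w'=-w$. If the angle is $\alpha<\pi$, the projection on the unit bisector must exceed $z(T)/\cos(\alpha/2)\ge z(T)(1+\alpha^2/8)$. Since $z(T)\sim\kappa a$, this level eventually exceeds $z(\varepsilon)$ for every $\varepsilon>0$. ∎

The next lemma passes from a net to the whole sphere at a cost of only $2^d$. Averaging over perturbed parameters is an idea from PAC-Bayesian analysis; see Audibert and Catoni (2011).

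**Lemma A.2.** *Let $\psi$ be nondecreasing, let $B=B(w_0,\theta)$, and put $D_i(\omega)=|\psi(\omega\cdot Z_i)-\psi(w_0\cdot Z_i)|$. For $\lambda>0$,*
$$E\exp\Big(\lambda\sup_{w\in w_0+B}\sum_iD_i(w)\Big)\le2^d\exp\Big(n\sup_{\omega\in w_0+2B}E\big[e^{2\lambda D_1(\omega)}-1\big]\Big).$$

*Proof.* Put $D=\sum_iD_i$. The number $\psi(w\cdot Z_i)$ lies between $\psi((w+x)\cdot Z_i)$ and $\psi((w-x)\cdot Z_i)$. Thus $D(w)\le D(w+x)+D(w-x)$. Averaging over $x\in B$ and applying Jensen's inequality gives
$$e^{\lambda D(w)}\le\frac1{|B|}\int_{w+B}e^{2\lambda D}\le\frac{2^d}{|2B|}\int_{w_0+2B}e^{2\lambda D}.$$
The last expression does not depend on $w$. Take expectations and use independence. ∎

For a fixed grid $0=t_0<\dots<t_k$, write $M_j(w)=N(w,t_j)-N(w,t_{j-1})$ and $\mu_j=m(t_j-t_{j-1})$.

The next proof combines a second moment bound with concentration, as in Frieze (1990). We use Corollary 3 of Boucheron et al. (2003). Let $\Xi$ be a function of independent variables, and let $\Xi^{(i)}$ be its value after the $i$th variable is resampled. If the conditional expectation of $\sum_i(\Xi-\Xi^{(i)})_+^2$ given the original variables is at most $c_0$, then
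$$P(\Xi>E\Xi+x)\le e^{-x^2/(4c_0)},\qquad x>0. \tag{A.3}$$

**Lemma A.3.** *Let $\gamma\le0$, and let $\mathcal N\subset\mathbb S$ be $\theta_n$-separated with $\theta_n\kappa^{1/2}\to\infty$. Suppose $L=\log|\mathcal N|\to\infty$ and $L=O(m)$. Let $\lambda=\lambda_n\in\mathbb R^k$ satisfy $|\lambda|=O(\sqrt{L/m})$ and, for a fixed $\varepsilon>0$,*
$$\rho:=\sum_j\mu_j\ell(e^{\lambda_j})\le(1-\varepsilon)L .$$
*Put $\nu_j=\mu_je^{\lambda_j}$. Then $\min_{w\in\mathcal N}|M(w)-\nu|_1=o_P(\sqrt{mL})$.*

*Proof.* Put $R=\sqrt{mL}$, and choose $\eta\to0$ with $\eta\sqrt L\to\infty$ and $\eta/p\to\infty$. Let $E_w=\{|M(w)-\nu|_1\le\eta R\}$. Let $\chi_w(Z)$ equal $e^{\lambda_j}-1$ when $w\cdot Z$ falls in the $j$th cell, and zero outside the cells. Then
$$e^{\lambda\cdot M(w)}=\prod_i(1+\chi_w(Z_i)),\qquad K:=nE\chi_w=O(R),\qquad\rho=\lambda\cdot\nu-K .$$

Tilt the law of each $Z_i$ by $(1+\chi_w)/(1+K/n)$. The counts then have means $\nu_j+O(pR)$ and variances $O(m)$, so $E_w$ has tilted probability tending to one. On $E_w$ we have $\lambda\cdot M(w)=\lambda\cdot\nu+o(L)$. Also $K^2/n=o(L)$. Undoing the tilt gives $P(E_w)\ge e^{-\rho-o(L)}$.

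For distinct $w,w'\in\mathcal N$, Lemma A.1(c) gives $n|E\chi_w\chi_{w'}|\le C|\lambda|^2o(m)=o(L)$. By Markov's inequality,
$$P(E_w\cap E_{w'})\le e^{-2\lambda\cdot\nu+o(L)}\big(1+2K/n+E\chi_w\chi_{w'}\big)^n\le e^{-2\rho+o(L)} .$$
Since $\sum_wP(E_w)\to\infty$, the second moment inequality yields $P(\bigcup_wE_w)\ge e^{-o(L)}$.

Now let $\Xi=-\min\{m,\min_{w\in\mathcal N}|M(w)-\nu|_1\}$. If $\Xi=-m$, resampling cannot decrease it. Otherwise a minimizer $w^*$ has $|M(w^*)|_1\le Cm$. Resampling $Z_i$ decreases $\Xi$ by at most 2, and only if $Z_i$ or its replacement lies in a cell of $w^*$. So (A.3) holds with $c_0=Cm$.

Comparing (A.3) with $P(\Xi\ge-\eta R)\ge e^{-o(L)}$ gives $E\Xi\ge-o(R)$. Since $\Xi\le0$ and $R=O(m)$, Markov's inequality completes the proof. ∎

When $\gamma\le0$, the choice $\theta_n=\kappa^{-1/2}\log\kappa$ gives such a set $\mathcal N$ with $L\sim H$. Taking subsets gives $L\sim cm$ whenever $0<c\le\liminf H/m$.

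**Proof of Theorem 3.1.** The function $\ell$ is convex and superlinear. Hence $\mathcal K_c$ is equicontinuous and compact on bounded intervals, and $\mathcal K_{c+\varepsilon}$ decreases to $\mathcal K_c$ as $\varepsilon\downarrow0$. Jensen's inequality also shows that $\inf_{\mathcal K_c}\Lambda(t)\to\infty$ as $t\to\infty$.

(b) Let $r$ be a positive step function on $[0,T]$, equal to 1 afterwards, with $I(r)<c$. Apply Lemma A.3 with $L\sim cm$, taking the $e^{\lambda_j}$ to be the values of $r$ on an arbitrarily fine grid. By monotonicity, $\inf_w\|N(w,\cdot)/m-\Lambda_r\|\to0$ in probability. Such $\Lambda_r$ are dense in $\mathcal K_c$, as one sees by averaging over cells and mixing with the constant 1. Compactness gives (b).

(a) It remains to show that every $N(w,\cdot)/m$ is close to $\mathcal K_c$. The assumptions imply $d=o(m)$. Let $\delta\to0$ so slowly that $d\log(C/\delta)=o(m)$, and put $\theta=\delta\kappa^{-1/2}$. By (A.1), there is a $\theta$-net $\mathcal M$ with $\log|\mathcal M|\le cm+o(m)$.

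Fix a grid on $[0,T]$. By Lemmas A.1(a) and A.2, the probability that $|N(w,t_j)-N(w_0,t_j)|>\varepsilon m$ for some $w_0\in\mathcal M$ and some $w$ within angle $2\theta$ of it is at most
$$\exp\big(cm+o(m)-\lambda\varepsilon m+Ce^{2\lambda}\delta m\big).$$
Taking $\lambda=(c+1)/\varepsilon$ gives
$$\max_{w_0\in\mathcal M}\ \sup_{\angle(w,w_0)\le2\theta}|M(w)-M(w_0)|_1=o_P(m). \tag{A.4}$$

For a count vector $M$, put $J(M)=m^{-1}\sum_j\mu_j\ell(M_j/\mu_j)$. The multinomial moment generating function is bounded by the Poisson one, so
$$P(M(w_0)=M)\le e^{-mJ(M)}. \tag{A.5}$$
At most $(Cm(1+x))^k$ vectors satisfy $J(M)\le x$. A union bound over $\mathcal M$, followed by (A.4), therefore gives
$$\sup_{w\in\mathbb S}J(M(w))\le c+o_P(1). \tag{A.6}$$

Let $r_w$ equal $M_j(w)/\mu_j$ on the $j$th cell and 1 beyond the grid. Then $I(r_w)=J(M(w))$, and $\Lambda_{r_w}$ interpolates $N(w,\cdot)/m$. By equicontinuity and monotonicity, the interpolation error is uniformly small on a fine grid. ∎

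**Proof of Corollary 3.1.** Covering numbers of $W_n$ at radii $\theta$ and $A\theta$ differ by a factor of at most $(CA)^d$. Since $d=o(m)$, the net and the separated set used above can both be chosen in $W_n$ with logarithmic size $cm+o(m)$.

Under the change of law, let $z_w(t)$ be the new thresholds. For $t\le T$ they are at least $z(CT)$, so Lemma A.1(a),(c) apply by domination. The proofs of Lemmas A.2 and A.3 and of (A.5) are unchanged.

If $\angle(w,w_0)\le2\theta$, Lemma A.1(a) gives $z_w(t+\eta)\le z_{w_0}(t)\le z_w(t-\eta)$ for each fixed small $\eta>0$. Applying the argument for (A.4) at the levels $z_{w_0}(t)$ yields
$$N(w,t-\eta)-o_P(m)\le N(w_0,t)\le N(w,t+\eta)+o_P(m),$$
uniformly in $w$ and $w_0$. Equicontinuity of $\mathcal K_c$ then transfers the conclusion from the net to $W_n$. ∎

**Proof of Theorem 3.2.** Put $\Pi_n(w,x)=m^{-1}\sum_i((w\cdot Z_i-b)/a-x)_+$. The formula of Rockafellar and Uryasev (2002) reads
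$$\frac{Y_k(w)-b}a=\min_x\Big\{x+\frac mk\Pi_n(w,x)\Big\},$$
with the minimum attained at $(X_k(w)-b)/a$. By Theorem 3.1, these minimizers and those defining $y_r$ lie in a fixed interval $\mathcal X=[h_\gamma(T),h_\gamma(1/T)]$, with probability tending to one.

It therefore suffices to show that $\{\Pi_n(w,\cdot)\}$ converges to $\{\Pi_r:I(r)\le c\}$ on $\mathcal X$. The latter family is equi-Lipschitz there, and it is bounded because $rf\le\ell(r)+e^f-1$. So it is totally bounded.

Choose a small first grid point $t_1$, and then a fine grid on $[t_1,T+1]$ containing $T$. Put
$$\zeta(w)=\frac1{ma}\sum_i(w\cdot Z_i-z(t_1))_+ .$$
The difference $\Pi_n(w,x)-\zeta(w)$ is an integral of tail counts over a bounded interval. It is thus close to $\Pi_r(x)-\Pi_r(h_\gamma(t_1))$ whenever $N(w,\cdot)/m$ is close enough to $\Lambda_r$ on the grid.

If $\gamma<0$, then $\zeta(w)\le CN(w,t_1)/m$ and $\Pi_r(h_\gamma(t_1))\le C\Lambda_r(t_1)$. Both are uniformly small for small $t_1$, and Theorem 3.1 finishes the proof.

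Let $\gamma=0$. We claim that for each $\lambda\in(0,1)$ there is a constant $C_\lambda$, independent of $t_1$, such that uniformly in $w$,
$$J(M(w))+\lambda\zeta(w)\le c+C_\lambda M_1(w)/m+o_P(1). \tag{A.7}$$
For fixed $w_0$, Condition 2.2 and slow variation of $a(\cdot)$ give $E[e^{\lambda m\zeta(w_0)}\mid M(w_0)]\le e^{C_\lambda M_1(w_0)}$. Together with (A.5) and a union bound, this proves (A.7) on the net $\mathcal M$.

For general $w$ with $\zeta(w)>0$, let $x$ be the sum of those $Z_i$ with $w\cdot Z_i>z(t_1)$. Rotate $w$ towards $x$ by the angle $\theta$, stopping if the direction of $x$ is reached. Let $w_0$ be a nearest net point to the result. Then $\angle(w,w_0)\le2\theta$ and $w_0\cdot x\ge(w\cdot x)\cos\theta$, so
$$\zeta(w_0)\ge\zeta(w)\cos\theta-C\delta^2M_1(w)/m .$$
With (A.4) and (A.6), this proves (A.7).

*Every empirical curve is near the limit set.* By (A.6), we can move $r_w$ towards 1 by $o_P(1)$ to obtain $r>0$ with $I(r)\le c$. Since $r$ is constant on $(0,t_1)$, the number $\Pi_r(h_0(t_1))=\Lambda_r(t_1)$ is small. Hence $\Pi_n(w,\cdot)$ is close to $\Pi_r+\zeta(w)$.

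Take $\lambda$ near 1 and then $t_1$ small. By (A.7), $\zeta(w)$ is close to $\zeta'=\min\{\zeta(w),c-I(r)\}$. On $(0,t_1)$, replace $r(t)$ by $Ar(At)1\{At<t_1\}$, where $\log A=\zeta'/\Lambda_r(t_1)$. This increases both $I(r)$ and $\Pi_r|_{\mathcal X}$ by exactly $\zeta'$, and so gives the required member of the limit set.

*Every limit curve is approached.* Fix $r$ with $I(r)\le c$, and take $t_1$ so small that $\Pi_r(h_0(t_1))$ is small. Average $r$ over the cells in $[0,T]$. Set it equal to 1 beyond $T+1$, and give it a constant value on $(T,T+1]$ that makes its entropy exactly $c$.

Theorem 3.1 provides a portfolio $w$ whose counts follow this intensity, so $J(M(w))=c+o_P(1)$. Then (A.7) forces $\zeta(w)$ to be small. Thus $\Pi_n(w,\cdot)$ is close to $\Pi_r$ on $\mathcal X$. ∎

**Proof of Theorem 4.1.** Sufficiency in (a) and (b) follows from Theorems 3.1 and 3.2 with $c=0$.

We shall use the following observation for $\gamma<1$. Suppose that, at the four ranks $k=[ms]$,
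$$\frac km\,\frac{Y_k-b}a=s\,y_1(s)+\zeta+o(1),$$
where $\zeta\ge-o(1)$ does not depend on $s$. Then
$$v^{\hat\gamma}=\frac{g+\zeta(1-1/u)}{v^{-\gamma}g+v^{-1}\zeta(1-1/u)}+o(1). \tag{A.8}$$
The numbers $g$ and $1-1/u$ have the same sign. The fraction therefore equals $v^\gamma$ at $\zeta=0$ and has a nonzero derivative on $[0,\infty)$.

*Step 1: necessity for $\gamma\le0$.* Pass to a subsequence with $H/m\ge c>0$. The smallest of $1,u,v,uv$, namely $s_1$, occurs only once in $\Psi$. Take $t_1$ slightly below $s_1$ and $t_j=s_j$ for $j>1$. The piecewise linear function through the points $(t_j,s_j)$, continued with slope 1, belongs to $\mathcal K_c$. Theorem 3.1(b) gives portfolios along which $\hat\gamma^Y$ has a limit different from $\gamma$.

For $\hat\gamma$, take $r=1+\varepsilon$ on $(0,s_1/2)$, $r=1-\varepsilon$ on $(s_1/2,s_1)$, and $r=1$ afterwards, with $\varepsilon$ small. Along the portfolios given by Theorem 3.1(b), (A.8) applies. By Fatou's lemma,
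$$\zeta\ge\int_0^{s_1}h_\gamma(t)(r(t)-1)\,dt-o_P(1),$$
and the integral is positive.

*Step 2: necessity of $d=o(m)$ for $\gamma>0$.* Here $H$ is of order $d$. Put $\alpha=1/\gamma$. We use two known facts.

- If $F$ is a marginal of spherical laws in arbitrarily high dimension, then $Z$ has the law of $SG$, where $G$ is standard normal and $S\ge0$ is independent of $G$ with a fixed law (Schoenberg, 1938).
- Let $A>0$ have a moment of order greater than $\alpha$, with $EA^{\alpha+it}\ne0$ for all real $t$. If $S$ is independent of $A$ and the tail of $SA$ is regularly varying with index $-\alpha$, then so is the tail of $S$ (Jacobsen et al., 2009).

The second fact applies when $A$ is the absolute value of a standard normal variable. By Breiman's lemma, $P(S>x)\sim C_0(1-F(x))$ for some $C_0>0$.

Suppose $d\ge\varepsilon m$ along a subsequence. Fix a small $\eta>0$ and then a small $\delta>0$. Let $\mathcal I$ consist of the first $[\delta m]$ indices with $\eta b<S_i\le2\eta b$; these exist with probability tending to one. Let $\bar G$ be the mean of the $G_i$ over $\mathcal I$, projected on the first $[\varepsilon m]$ coordinates. Put $w=\bar G/|\bar G|$.

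Condition on the $S_i$. For $i\notin\mathcal I$, the $w\cdot G_i$ are independent standard normal variables. For $i\in\mathcal I$, they are distributed as $|\bar G|+g_i-\bar g$ with independent standard normal $g_i$, because a normal sample mean is independent of the residuals. Also $|\bar G|\to\sqrt{\varepsilon/\delta}$ in probability. Consequently, for $x>0$,
$$\frac1m\#\{i:w\cdot Z_i>xb\}\xrightarrow{P}T_\delta(x):=x^{-\alpha}+\delta E\big[\bar\Phi(x/\tau-\sqrt{\varepsilon/\delta})-\bar\Phi(x/\tau)\big].$$
Here $\bar\Phi$ is the normal tail, and $\tau\in[\eta,2\eta]$ has the limiting law of $S_i/b$ for $i\in\mathcal I$.

It follows that $X_{[ms]}(w)/b\to(s-\delta e_s)^{-\gamma}$, where $e_s\to1$ as $\delta\to0$ and then $\eta\to0$. For $e_s\equiv1$, the derivative at $\delta=0$ of the logarithmic spacing between $s$ and $us$ is
$$\frac\gamma s\cdot\frac{1-u^{-\gamma-1}}{1-u^{-\gamma}} .$$
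This takes different values at $s=1$ and $s=v$. So $\hat\gamma^Y(w)$ has a limit different from $\gamma$, which completes (a).

If $\gamma<1$, the law of large numbers for the excesses also gives
$$\frac{sY_{[ms]}(w)}b\xrightarrow{P}\min_{x>0}\Big\{sx+\int_x^\infty T_\delta\Big\}=\frac{s^{1-\gamma}}{1-\gamma}+\sqrt{\varepsilon\delta}\,E\tau+O(\delta).$$
By (A.8), the limit of $\hat\gamma(w)$ differs from $\gamma$ by an amount of order $\sqrt\delta$.

*Step 3: proof of (c).* Both (4.1) and uniform consistency imply $d=o(m)$, so assume this. By Theorem 3.1, (A.8) holds uniformly in $w$, with $\zeta=\Pi_n(w,x)-\Pi_1(x)+o_P(1)$ for every fixed $x\ge0$. Since $\Pi_1(x)\to0$ as $x\to\infty$, uniform consistency is equivalent to
$$\lim_{x\to\infty}\limsup_nP(\Theta(x)>\varepsilon)=0\ \text{ for all }\varepsilon>0,\qquad \Theta(x):=\frac1{mb}\sup_w\sum_i(w\cdot Z_i-xb)_+ . \tag{A.9}$$

By passing to subsequences, we may assume that $d$ is bounded or tends to infinity. If $d$ is bounded, the bound $w\cdot Z\le|Z|$ and Karamata's theorem give $\limsup E\Theta(x)\le Cx^{1-\alpha}$. So (A.9) holds. Potter's bounds show that (4.1) holds too.

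Let $d\to\infty$, so that $Z=SG$. Put $Q^2=\sum_iS_i^21\{S_i>b\}$. We show that (A.9) is equivalent to $\sqrt d\,Q=o_P(mb)$.

First consider the indices with $S_i\le b$. A sum of positive parts is a maximum of sums over subsets, and every vector has a projection of at least half its length on some point of a 1-net. Hence
$$\sup_w\sum_{S_i\le b}(w\cdot Z_i-xb)_+\le2\max_{w_0}\sum_{S_i\le b}(w_0\cdot Z_i-xb/2)_+ ,$$
where the maximum is over at most $C^d$ points. For $y\ge1$ and $S\le b$, we have $\bar\Phi(yb/S)\le\bar\Phi(b/S)e^{-(y^2-1)/2}$. Thus $P(w_0\cdot Z>yb,\,S\le b)\le pe^{-(y^2-1)/2}$. The exponential moment bound for a maximum now shows that these indices contribute at most $Cd/m+\varepsilon(x)$ to $E\Theta(x)$, where $\varepsilon(x)\to0$ as $x\to\infty$.

For the other indices, condition on the $S_i$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected supremum by
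$$\sum_{S_i>b}E[(w_0\cdot Z_i-xb)_+\mid S_i]+C\sqrt d\,Q .$$
The first term has mean at most $Cmb\,x^{1-\alpha}$. So $\sqrt d\,Q=o_P(mb)$ implies (A.9).

Conversely, let $A\to\infty$ with $A^2d/m\to0$, and point $w$ along the sum of the $Z_i$ with $S_i>Ab$. There are $o_P(m)$ such indices. Their sum has norm $(1+o_P(1))\sqrt d\,Q_A$, where $Q_A^2=\sum_{S_i>Ab}S_i^2\ge Q^2-O_P(A^2b^2m)$. Hence, for each fixed $x$,
$$\Theta(x)\ge(1+o_P(1))\frac{\sqrt d\,Q}{mb}-o_P(1),$$
which proves the equivalence.

Finally, the $j$th smallest of $n$ uniform variables is within a factor $O_P(1)$ of $j/n$, in both directions and uniformly in $j$. The number of $S_i$ above $b$ is $(C_0+o_P(1))m$. By regular variation, $Q^2/\sum_{j\le m}U(n/j)^2$ and its reciprocal are $O_P(1)$. Thus $\sqrt d\,Q=o_P(mb)$ is equivalent to (4.1). ∎

**Proof of Theorem 4.2.** Put $R=\sqrt{mH}$ and $A_\psi(w)=\sum_i\{\psi(w\cdot Z_i)-E\psi(w\cdot Z)\}$. Note that $H\to\infty$ and $d=o(H)$.

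*Step 1: oscillation.* Let $\psi$ be as in Lemma A.1(b). Fix a large $j_0$ and put $j_1=\lceil4\log_2(m/H)\rceil$. For $j_0\le j\le j_1$, take a $2^{-j}\kappa^{-1/2}$-net $\mathcal M_j$. By (A.1), $\log|\mathcal M_j|\le CjH$ and $\log|\mathcal M_{j_0}|\le(1+o(1))H$.

Link each point of $\mathcal M_{j+1}$ to a nearest point of $\mathcal M_j$. By Lemma A.1(b), the increment of $A_\psi$ along a link has logarithmic moment generating function at most $C\lambda^2m2^{-j/4}$ for $|\lambda|\le\lambda_0$. So, with probability tending to one, every increment at every level $j$ is at most $C(\sqrt j\,2^{-j/8}R+jH)$ in absolute value.

Since $m2^{-j_1/4}\le H$, Lemma A.2 with $\lambda=\lambda_0/2$ bounds the oscillation around all points of $\mathcal M_{j_1}$ by $O_P(j_1H)$. As $j_1^2H=o(R)$, every value $A_\psi(w)$ is within
$$\Big(C\sum_{j\ge j_0}\sqrt j\,2^{-j/8}+o_P(1)\Big)R \tag{A.10}$$
of the value at the end of its chain in $\mathcal M_{j_0}$.

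*Step 2: upper bound.* Let $\psi$ now be a finite linear combination of such functions, with $\psi(z(t))\to f(t)$ almost everywhere. Condition 2.2 gives $\log Ee^{\lambda A_\psi(w)}\le(\|f\|_2^2+o(1))m\lambda^2/2$ when $\lambda\to0$. Hence any deterministic set $\mathcal N$ with $\log|\mathcal N|\le(1+o(1))H$ satisfies
$$\max_{w\in\mathcal N}|A_\psi(w)|\le(\sqrt2\,\|f\|_2+o_P(1))R. \tag{A.11}$$
Using (A.10) and letting $j_0\to\infty$ extends this bound to all of $\mathbb S$.

For $k=[ms]$, put $z=z(k/m)$ and $\psi_s(x)=(x-z)_+/a$. Comparing the top $k$ observations with those above $z$ gives
$$\Big|\frac{k\,(Y_k(w)-V(k/n))}a-A_{\psi_s}(w)\Big|\le|N(w,k/m)-k|\cdot\frac{|X_k(w)-z|}a .$$
Uniformly in $w$, the first factor is $O_P(R)$ by the bound just proved, and the second is $o_P(1)$ by Theorem 3.1. A Taylor expansion of $\Psi$ yields
$$\hat\gamma(w)-\gamma_n=\frac{A_{\psi^*}(w)}m+o_P(R/m)$$
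uniformly in $w$. Here $\psi^*$ is the linear combination of the four $\psi_s$ for which $\psi^*(z(t))\to\varphi(t)$. This gives the upper bound $\sigma$.

*Step 3: lower bound.* Take a step function $\bar\varphi$ of bounded support, with values $\bar\varphi_j$ and $\|\varphi-\bar\varphi\|_2\le\varepsilon$. Apply Lemma A.3 with $L\sim H$ and
$$\lambda_j=\pm(1-\varepsilon)\sqrt{2H/m}\ \bar\varphi_j/\|\bar\varphi\|_2 ,$$
so that $\rho\sim(1-\varepsilon)^2H$. It gives $w\in\mathcal N$ with
$$\sum_j\bar\varphi_j(M_j(w)-\mu_j)=\pm(1-\varepsilon)\sqrt2\,\|\bar\varphi\|_2R+o_P(R).$$
By (A.11), this sum differs from $A_{\psi^*}(w)$ by at most $(\sqrt2\,\varepsilon+o_P(1))R$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 4.3.** Suppose $N(w_n,\cdot)/m\to\Lambda\in\mathcal K_c$ locally uniformly. Every limit point of $(X_{[ms_j]}(w_n)-b)/a$ is then $h_\gamma(t_j)$ for some $t_j$ with $\Lambda(t_j)=s_j$. Jensen's inequality gives (4.2).

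Conversely, any solution of (4.2) defines a strictly increasing piecewise linear element of $\mathcal K_c$ with $\Lambda(t_j)=s_j$. Theorem 3.1 and compactness now give (a).

Every increasing vector $(t_j)$ satisfies (4.2) for some $c$, and such vectors produce every real value of $\Psi$. So (c) follows from Theorem 3.1(b).

For (b), equicontinuity of $\mathcal K_c$ keeps the quantiles at any two distinct ranks a fixed distance apart. Hence $y_r(s)-y_r(s')$ is bounded away from zero for fixed $s<s'$, uniformly over $I(r)\le c$. Thus $\Psi$ is uniformly continuous near the limit set of Theorem 3.2, and (b) follows. ∎
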